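# On the optimal batch size schedule for trapping the SGD diffusion in the flattest minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the diffusion approximation of mini-batch Stochastic Gradient Descent (SGD) with an increasing batch size, for nonconvex losses that vanish on a manifold of dimension $n\ge3$. The flatness of a global minimizer is measured by the noise level at which it loses stability. Under bracket and nondegeneracy conditions, we find the joint limit law of the trapping time and the selected minimizer when the largest of these levels is crossed slowly. We then solve the associated control problem asymptotically. To come within $\delta$ of the best flatness, a time of order $\delta^{-(n+2)/2}$ is necessary and sufficient. The optimal probability of success, over all nondecreasing batch size schedules, converges to an explicit function that depends only on $n$. The optimal batch size is nearly constant at first and increases as the deadline approaches.

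## 1 Introduction

Overparametrized models have many global minimizers, and the training algorithm decides which one is returned. Experiments suggest that SGD finds flatter minimizers with small batches than with large ones [11], and enlarging the batch during training is a common practice [17].

Hu, Li, Li and Liu [8] approached these observations through the diffusion approximation, in which the batch size determines a temperature $\beta$. They argued that a batch which starts small and later grows should leave the process trapped in a flat minimizer. They also asked for a good schedule $\beta(t)$, and noted the difficulty of the corresponding Hamilton–Jacobi–Bellman equation. Their theoretical support was the logarithmic cooling theorem [10]. That theorem concerns spherical noise, whereas the noise of SGD is anisotropic and vanishes wherever the data are fitted exactly.

We answer both questions for the diffusion of [8], with its true mini-batch covariance, when the data are interpolated on a manifold of dimension $n\ge 3$. Theorem 1 shows that slow cooling selects the globally flattest minimizer and gives the exact law of the error. Theorem 2 identifies the asymptotically best schedule for a given deadline, together with its probability of success. The loss may have arbitrary saddle points and spurious local minimizers, and the flatness may have other local optima. These affect only one constant in the time scale.

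Selection by dynamical stability was proposed in [20] and related to the trace of the Hessian in [21]. Chemnitz and Engel [5] proved that the sign of a Lyapunov exponent decides which minimizers belong to the support of the limit of SGD. Wojtowytsch [19] studied invariant laws near the critical temperature in an isotropic model, where all minimizers lose stability together. These are the works closest to ours. They keep the temperature fixed and give neither the trapping time nor the law of the limit point. With label noise, SGD follows a local descent of the sharpness [15]. A different selection mechanism, by transient freezing, is described in [22]. Optimal control of SGD through its diffusion approximation appears in [14, 16], and finite-horizon schedules for classical annealing in [4]. Our Lyapunov functions are of the type introduced by Baxendale and Stroock [2], and the appendix borrows the regularized Malliavin matrix of Hairer and Mattingly [6].

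Our theorems concern the diffusion, with the batch size treated as a continuous parameter. We do not prove them for the discrete iteration, and we do not consider schedules that reheat or use feedback.

Section 2 states the assumptions. Section 3 contains estimates valid for all schedules, and an example. The limit law is proved in Section 4 and the control problem is solved in Section 5. One lemma is deferred to Appendix A.

## 2 Background

Let $\mathcal X$ be $\mathbb R^d$ or the flat torus $\mathbb T^d$. Let $f_1,\dots,f_M\ge0$ be smooth functions on $\mathcal X$ with average $F$, and put $V_i=M^{-1/2}(\nabla f_i-\nabla F)$. The SGD diffusion is

$$dX_t=-\nabla F(X_t)\,dt+\sqrt{\beta(t)}\sum_{i=1}^M V_i(X_t)\,dB^i_t .\tag{2.1}$$

We denote its generator by $L_\beta$. By [8, Proposition 1], step size $\eta$ and batch size $m$ correspond to the temperature $\beta=\eta(M-m)/(m(M-1))\approx\eta/m$.

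Fix $0<\beta_1<\beta_0$. A *schedule* is a nonincreasing $C^1$ function $\beta:[0,\infty)\to[\beta_1,\beta_0]$. No bound is imposed on its derivative.

**(A1)** The set $\Gamma=\{F=0\}$ is a compact submanifold, possibly disconnected, of dimension $n\ge3$ and codimension $k\ge2$. If $\mathcal X=\mathbb R^d$, then $L_\beta|x|^2\le C-c|x|^2$ for $\beta\in[\beta_1,\beta_0]$, with constants $C,c>0$.

All coefficients of (2.1) vanish on $\Gamma$. We start in $\Omega=\mathcal X\setminus\Gamma$, and the process then stays in $\Omega$. At $y\in\Gamma$, the Hessians $H_i=\nabla^2f_i(y)$ and $H=\nabla^2F(y)$ preserve the normal space $N_y$. The linearized equation on $N_y$ is

$$dZ=-HZ\,dt+\sqrt{\beta/M}\sum_i(H_i-H)Z\,dB^i .\tag{2.2}$$

**(A2)** The fields $V_i$ and their iterated brackets span the tangent space at every point of $\Omega$. For every $y\in\Gamma$, the same holds for the fields $(H_i-H)Z$ on $N_y\setminus\{0\}$.

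This weakens the omnidirectional noise of [8], since the covariance may have low rank. Under (A2), the almost sure limit

$$\lambda(y,\beta)=\lim_{t\to\infty}t^{-1}\log|Z_t|$$

exists and does not depend on $Z_0\ne0$ [1]. It is smooth in $(y,\beta)$; see Section 3.1.

**(A3)** We have $\lambda(\cdot,\beta_0)>0$, and $\partial_\beta\lambda>0$ at every zero of $\lambda$ in $\Gamma\times[\beta_1,\beta_0]$.

**Definition 1** (Flatness). *The critical temperature $\beta_c(y)$ is the unique zero of $\lambda(y,\cdot)$ in $[\beta_1,\beta_0]$, or $0$ if there is none. A minimizer is flatter if its critical temperature is larger.*

Proposition 1 below compares $2/\beta_c$ with the trace of the Hessian.

**(A4)** The maximum $\beta_*$ of $\beta_c$ exceeds $\beta_1$. It is attained at a single point $y_*$ and is nondegenerate.

We assume (A1)–(A4) throughout. By the Morse lemma, there is a chart $\xi$ of $\Gamma$ at $y_*$ with $\beta_c=\beta_*-|\xi|^2$. With $a=\partial_\beta\lambda(y_*,\beta_*)>0$,

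$$\lambda(y,\beta)=(a+o(1))\big(\beta-\beta_*+|\xi(y)|^2\big)\quad\text{as }(y,\beta)\to(y_*,\beta_*).\tag{2.3}$$

We use two standard consequences of (A2).

**(F1)** The process reaches each nonempty open subset of $\Omega$ in unit time with positive probability. By compactness, this is uniform over schedules and over compact sets of initial points. At constant temperature the process is strong Feller. These facts follow from Chow's theorem, the support theorem [18] and Hörmander's theorem [7].

**(F2)** On compact subsets of $\Omega$, the density of $X_t$ and its space derivatives are bounded uniformly in the schedule and in $t\ge1$. Away from the initial point this holds for all $t\ge0$. The bounds follow by inserting the subelliptic estimate for the $V_i$ into the localized energy inequalities, which use only $\beta_1\le\beta\le\beta_0$. See [12] for coefficients that are merely measurable in time.

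On $\mathbb R^d$, (A1) gives $\sup_t\mathbb E|X_t|^2<\infty$, so tightness at infinity is automatic.

## 3 The diffusion near the minimizers

**Notational conventions.** Initial points range over a fixed compact subset of $\Omega$. Constants $C,c>0$ may depend on this set, but never on the schedule. We write $o_U(1)$ for a quantity that tends to zero as $U\to\infty$.

### 3.1 Depth and the dual process

Put $\rho=\operatorname{dist}(x,\Gamma)$, and call $u=-\log\rho$ the *depth*. Near $\Gamma$ we write $x=y+\rho\theta$, with $\theta$ in the unit sphere $\mathbb S_y$ of $N_y$. Along a process, the base point and depth are denoted by $Y_t$ and $u_t$, and $\tau_U$ is the first time at which $u_t\le U$.

Call a function *regular* if it is smooth in $(y,\theta,\rho,\beta)$ up to and including $\rho=0$. The vector fields in the Stratonovich form of (2.1) vanish on $\Gamma$. By Taylor's formula, their components in the coordinates $(y,\theta,u)$ are regular, and their $y$-components are $O(\rho)$. At $\rho=0$ they reduce to the fields of (2.2) on $\mathbb S_y\times\mathbb R$.

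The angular part of (2.2) is a hypoelliptic irreducible diffusion on $\mathbb S_y$. It has a unique invariant probability density $h$, which is positive by the strong maximum principle [3]. Its Poisson equation is solvable for all smooth data of zero $h$-mean. The subelliptic estimates are uniform in $(y,\beta)$, so difference quotients show that $h$ and the normalized solutions are smooth in these parameters. By the ergodic theorem, the $h$-mean of $L_\beta u$ at $\rho=0$ equals $-\lambda$. This is Khasminskii's formula.

Let $\mathfrak m_\beta=h\,dy\,d\theta\,du$. Write the formal adjoint of $L_\beta$ with respect to $\mathfrak m_\beta$ as $\hat L_\beta+b_\beta$, where $\hat L_\beta1=0$. The operator $\hat L_\beta$ has regular coefficients, the same noise fields, and $y$-components of order $\rho$. Since $h\,d\theta\,du$ is invariant for (2.2), we have $b_\beta=O(\rho)$. Moreover,

$$(L_\beta+\hat L_\beta)u=\beta\sum_i\operatorname{div}_{\mathfrak m_\beta}\big((V_iu)V_i\big).$$

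At $\rho=0$ the right side is a divergence on $\mathbb S_y$. Hence the $h$-mean of $\hat L_\beta u$ there is $+\lambda$.

Given $t$, the *dual process* $\hat X$ has generator $\hat L_{\beta((t-t')_+)}$ at time $t'$. We treat the two processes together, writing $(\mathcal L,\mu)$ for either $(L,-\lambda)$ or $(\hat L,\lambda)$. By (A3) and compactness, the truncation of $\lambda$ to a small interval around zero is nondecreasing in $\beta$. Therefore, along either process and for each fixed $y$,

$$\mu(y,\cdot)\ge\ell>0\text{ at some time}\quad\Longrightarrow\quad\mu(y,\cdot)\ge c\ell\text{ at all later times}.\tag{3.1}$$

Solve a Poisson equation to obtain $\Psi=u+\psi$, with $\psi\ge0$ regular, such that $\mathcal L\Psi=\mu+O(\rho)$. Let $Q=\frac\beta2\sum_i(V_i\Psi)^2$, and let $\bar Q(y,\beta)$ be its $h$-mean at $\rho=0$. Then $\bar Q>0$, for otherwise (A2) would make $\Psi$ constant on $\mathbb S_y\times\mathbb R$. A second Poisson equation gives a regular $\psi_2\le0$ with $\mathcal L\psi_2=\bar Q-Q+O(\rho)$.

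For $0<\kappa\le1$, the function $w_\kappa=\exp(-\kappa\Psi+\kappa^2\psi_2)\le e^{-\kappa u}$ satisfies

$$\mathcal Lw_\kappa=\big(-\kappa\mu+\kappa^2\bar Q+O(\kappa^3+\kappa\rho)\big)w_\kappa,\qquad|\partial_\beta w_\kappa|\le C\kappa w_\kappa .\tag{3.2}$$

If $\kappa$ is a function of $y$ with bounded $C^2$ norm, the first formula has an additional error $O(u\rho)w_\kappa$.

### 3.2 Estimates valid for all schedules

**Lemma 1.** *Fix $K>0$ and a sufficiently small $\gamma\in(0,1/(40n)]$. There is $U_0$ such that, for $U\ge U_0$, either process started at depth at least $U$ satisfies*

$$\mathbb E\int_0^{\tau_U}\rho^{2\gamma}\,dt+\mathbb E\sup_{t\le\tau_U}|Y_t-Y_0|^2+\Big(\mathbb E\,e^{K\int_0^{\tau_U}\rho\,dt}-1\Big)\le Ce^{-\gamma U}.$$

*Proof.* Choose a smooth $\chi(y,\beta)\in[0,1]$ that equals $0$ where $\mu\le\frac43\gamma\bar Q$ and $1$ where $\mu\ge\frac53\gamma\bar Q$. Put

$$W=\chi w_\gamma-(1-\chi)w_{2\gamma}.$$

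For small $\gamma$ and large depth, (3.2) gives $\mathcal Lw_\gamma\le-cw_\gamma$ on the support of $\chi$, and $\mathcal Lw_{2\gamma}\ge cw_{2\gamma}$ on the support of $1-\chi$. The derivatives of $\chi$ contribute $O(\rho^{1+\gamma})$. Thus

$$\mathcal LW\le-c\rho^{2\gamma},\qquad|W|+|\partial_\beta W|\le C\rho^\gamma\qquad(u\ge U_0).\tag{3.3}$$

A schedule has total variation at most $\beta_0$, so Itô's formula bounds the first term. This bound is uniform in the starting point and time, and Khasminskii's lemma then bounds the third term. The second follows from Doob's inequality, since the coefficients of $Y$ are $O(\rho)$. □

We fix $\gamma$ from now on, and enlarge $U_0$ when necessary. In particular, $U_0$ exceeds all initial depths by more than $1$.

**Lemma 2.** *Start either process at $(y,\theta,u)$, with $u\ge 2U_0$, at a time when $\mu(y,\beta)=\ell>0$. Outside an event of probability $Ce^{-c\ell u}$, it stays forever in*

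$$\{u'>u/2,\ |y'-y|<e^{-\gamma u/8}\}$$

*and converges to a point of $\Gamma$.*

*Proof.* We may assume that $\ell u$ is large. Then $u$ is large and $\ell\ge1/u$. By (3.1), $\mu\ge c\ell$ on the displayed set at all later times. If $\kappa$ is a small multiple of $\ell$, then (3.2) shows that $w_\kappa\exp(-C\int|\dot\beta|)$ is a supermartingale there. Hence exit through depth $u/2$ has probability at most $Ce^{-\kappa u/2}$. By Lemma 1, exit through the side has probability at most $Ce^{-\gamma u/4}$.

If there is no exit, then $\int_0^\infty\rho\,dt<\infty$ almost surely. The coefficients in the original coordinates are $O(\rho)$, so the process converges, and its limit lies on $\Gamma$. □

Let $p(t,\cdot)$ be the density of $X_t$ with respect to $\mathfrak m_{\beta(t)}$.

**Lemma 3.** *Let $u(x)\ge U_0$. For every stopping time $\tau\le t\wedge\tau_{U_0}$ of the dual process,*

$$p(t,x)=\hat{\mathbb E}_x\big[\mathcal E_\tau\,p(t-\tau,\hat X_\tau)\big],\qquad|\log\mathcal E_\tau|\le C\int_0^\tau(\rho+|\dot\beta|).\tag{3.4}$$

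*Moreover, for all $t\ge0$,*

$$p(t,x)\le C\exp\big(-c\,\lambda_+(y,\beta(t))\,u\big).\tag{3.5}$$

*Proof.* We first check that $p$ is bounded on $[0,t]\times\{u\ge U_0\}$ for each $t$. After multiplication by a cutoff in $u$, it solves the forward equation with zero initial data and, by (F2), a bounded source. Duhamel's formula expresses it through images of this source under the stochastic flow. The vector fields have regular divergences with respect to $dy\,d\theta\,du$, so the Jacobians of the inverse flow have bounded moments on $[0,t]$. This gives the bound.

Now $\partial_tp=\hat L_\beta p+(b_\beta-\dot\beta\,\partial_\beta\log h)p$, and (3.4) is the Feynman–Kac formula.

Take $\tau=t\wedge\tau_{U_0}$. The initial values vanish, and the values at depth $U_0$ are uniformly bounded by (F2). Lemma 1 and the Cauchy–Schwarz inequality give $p(t,x)\le C\,\hat{\mathbb P}_x(\tau_{U_0}<\infty)^{1/2}$. Lemma 2 for the dual process yields (3.5). □

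### 3.3 An example from least squares

Suppose $f_i=\frac12r_i^2$. For $y\in\Gamma$ let $a_i=\nabla r_i(y)$. Angle brackets denote averages over $i$, so that $H=\langle a_ia_i^\top\rangle$.

**Proposition 1.** *Suppose $\langle(a_i\cdot\theta)^4\rangle\le\mathsf k\,(\theta^\top H\theta)^2$ for all $\theta$, and let $\mathsf s$ be the standard deviation of the numbers $|a_i|^2$. If $\beta_c(y)>0$, then*

$$\Big|\frac2{\beta_c(y)}-\operatorname{tr}H\Big|\le\sqrt{\mathsf k}\,\mathsf s+2\mathsf k\|H\|.$$

*Proof.* Put $q=\theta^\top H\theta$, which is positive on $\mathbb S_y$ by (A2). The drift of $\log|Z|$ is

$$-q+\frac\beta2\Big(\langle|a_i|^2(a_i\cdot\theta)^2\rangle-|H\theta|^2-2\langle(a_i\cdot\theta)^4\rangle+2q^2\Big).$$

By the Cauchy–Schwarz inequality, the first term in parentheses differs from $q\operatorname{tr}H$ by at most $q\sqrt{\mathsf k}\,\mathsf s$. The sum of the others is at most $2\mathsf kq\|H\|$ in absolute value. Average against $h$ at $\beta=\beta_c(y)$. □

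The critical batch size is thus about $\eta\operatorname{tr}H/2$ when the error terms are small. It is large when $\eta\operatorname{tr}H$ is large, which is a form of the high-dimensional regime pointed out in [8].

Here is a family that satisfies all our assumptions. On $\mathbb T^n\times\mathbb T^k$, with $k\ge4$, take a smooth function $\alpha>0$ and a Euclidean embedding $\iota$. Put

$$R^0(x',x'')=\alpha\,(\sin x''_j)_{j\le k},\qquad R=(R^0,|R^0|^2\iota),\qquad r_i=\zeta_i\cdot R,$$

where the finite list $(\zeta_i)$ has the moments of a standard Gaussian vector up to order four. The matrix $DR$ is injective off $\Gamma$, so the covariance $DR^\top(|R|^2I+RR^\top)DR$ is positive definite there. The linearized covariance is $\alpha^4(|Z|^2I+ZZ^\top)$, and

$$\lambda=-\alpha^2+\tfrac\beta2(k-3)\alpha^4,\qquad\operatorname{tr}H=k\alpha^2 .$$

Hence (A1)–(A4) hold, for suitable $\beta_0$ and any small $\beta_1$, whenever $\alpha|_\Gamma$ has a unique global minimum that is nondegenerate.

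## 4 Limiting behavior under increasing batch size

For small $\delta>0$, define

$$T=\Lambda^{-1}\delta^{-1-n/2},\qquad D=(n+1)\log\delta^{-1},\qquad\Delta(t)=(\beta_*-\beta(t))_+ .$$

The constant $\Lambda\in(0,\infty)$ depends only on the loss functions and is given in (4.4). The *trapping time* is $\sigma=\sup\{t:u_t\le D\}$. Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$.

**Theorem 1.** *Fix $X_0\in\Omega$ and consider schedules indexed by $\delta\to0$. Suppose that $t_\delta=\inf\{t:\beta(t)\le\beta_*\}$ is finite and that*

$$\Delta(t_\delta+Ts)/\delta\to g(s)\quad\text{for almost every }s>0,$$

*where $g$ is finite, nondecreasing and not identically zero. Then, with probability tending to one, $X_t$ converges to a point $X_\infty\in\Gamma$ near $y_*$. The pair $\big((\sigma-t_\delta)/T,\ \xi(X_\infty)/\sqrt\delta\big)$ converges in law, and the limit has density*

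$$\nu_g(s,z)=\frac{n+2}{2\omega_n}\,\big(g(s)-|z|^2\big)_+\,S_g(s),\qquad S_g(s)=\exp\Big(-\int_0^sg^{1+n/2}\Big),\tag{4.1}$$

*on $(0,\infty)\times\mathbb R^n$.*

**Remark 1.** *If the temperature falls linearly at a small speed $\epsilon$, then $g(s)=s$ and $\delta=(\epsilon/\Lambda)^{2/(n+4)}$. The distance from $X_\infty$ to the flattest minimizer is therefore of exact order $\epsilon^{1/(n+4)}$.*

We prepare the proof with a pathwise estimate and three lemmas.

Run either process for a time $O(T)$, and apply Doob's inequality to the martingale parts of $Y$ and $\Psi$, restricted to the times when $u\ge D$. Simultaneously for all intervals $[t,t']$ on which $u\ge D$, we obtain

$$|Y_{t'}-Y_t|\le\delta,\qquad u_{t'}-u_t=\int_t^{t'}\mu+O_{\mathbb P}(\sqrt T).\tag{4.2}$$

The first bound fails with probability $O(\delta^3)$. Since $n\ge3$, we have $\sqrt T=o(\delta^{-n/2})$. As $-\lambda\le C\Delta$, the forward process satisfies

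$$u_t\le C\int_0^t\Delta+o_{\mathbb P}(\delta^{-n/2})\qquad\text{for }t=O(T).\tag{4.3}$$

**Lemma 4.** *If $|\beta-\beta_*|\le\alpha^2$ throughout, with $\alpha>0$, then for $u\ge U\ge U_0$,*

$$\hat{\mathbb P}_x(\tau_U>\alpha^{-2})\le C\big((\alpha+|y-y_*|^2)\,u+e^{-\gamma U}\big).$$

*Proof.* We may assume that $\alpha$ and $|y-y_*|$ are small. Let $\kappa=\alpha+K|y-y_*|^2$, with $K$ large. We have $\lambda\le C(\alpha^2+|y-y_*|^2)$. Hence (3.2) gives

$$\hat Lw_\kappa\ge c\alpha^2w_\kappa-C\rho^{1/2}$$

while $y$ lies in a small fixed ball around $y_*$. Let $\tau$ be the minimum of $\tau_U$, $\alpha^{-2}$ and the exit time of $Y$ from this ball. Itô's formula and Lemma 1 give

$$1-C\kappa u\le w_\kappa(x)\le\hat{\mathbb E}\,e^{-c\alpha^2\tau}+Ce^{-\gamma U}+C\alpha^2 .$$

This bounds $\hat{\mathbb P}(\tau=\alpha^{-2})$. Lemma 1 bounds the probability of leaving the ball. □

Let $\mathcal D=\{u\ge U_0,\ |y-y_*|\le u^{-10}\}$. The next lemma is proved in Appendix A.

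**Lemma 5.** *At the constant temperature $\beta_*$, the process has a unique invariant probability $\pi$ on $\Omega$. Its law converges to $\pi$ uniformly over compact sets of initial points. The density $\varpi=d\pi/d\mathfrak m_{\beta_*}$ has a limit $\varpi_*\in(0,\infty)$ as $u\to\infty$ in $\mathcal D$.*

With $\mathsf j$ the value of the volume density $dy/d\xi$ at $y_*$, we set

$$\Lambda=\frac{2\omega_n}{n+2}\,a\,\mathsf j\,\varpi_* .\tag{4.4}$$

Say that $X$ is *settled* at time $t$ if $\lambda(Y_t,\beta(t))<0$ and, from time $t$ on, it remains at depth at least $D^2/2$, stays within $\delta^2$ of $Y_t$, and converges to a point of $\Gamma$.

**Lemma 6.** *Let $t=O(T)$ and $\Delta(t)\le2\delta^\gamma$. For $U\ge 2U_0$, as $\delta\to0$,*

$$\mathbb P(u_t>U,\ X\text{ is not settled at }t)\le CU^{-1/2}+o(1).$$

*Proof.* By (4.3), we may discard depths above $\delta^{-2n}$. The set $\{\lambda<0\}\subset\Gamma$ has volume $O(\Delta^{n/2})$. By (3.5), we may therefore discard the event $\{\lambda<0,\ U<u_t\le D^2\}$ as well.

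On the remaining set, combine (3.5) with Lemma 2. Using (2.3) and polar coordinates in $\xi$, the probability is at most

$$C\int_U^{\delta^{-2n}}\!\!\int_\Gamma e^{-c|\lambda|u}\,dy\,du\le C\int_U^{\delta^{-2n}}\Big(u^{-n/2}+\frac{\Delta^{n/2-1}}u\Big)du\le CU^{-1/2}+C\delta^{\gamma/2}\log\delta^{-1}.\qquad\square$$

In particular, the events $\{\sigma<t\}$, $\{X\text{ is settled at }t\}$ and $\{u_t\ge U_0,\ \lambda(Y_t,\beta(t))<0\}$ differ by events of probability $o(1)$.

**Proposition 2.** *Suppose that $\beta(0)\le\beta_*$, and that the functions $\Delta(Ts)/\delta$ are uniformly bounded on $[0,s_0]$ and converge almost everywhere there to a nondecreasing $g$. The schedules after time $Ts_0$ are arbitrary. For $s<s_0$ and every Borel set $A\subset\mathbb R^n$ with null boundary,*

$$\mathbb P\big(\sigma<Ts,\ X_\infty\text{ exists},\ \xi(X_\infty)/\sqrt\delta\in A\big)\to\int_0^s\!\int_A\nu_g .$$

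*The convergence is uniform over compact sets of initial points.*

*Proof.* Take any sequence of initial points in a compact set. By Helly's theorem, we may assume that $\mathbb P(\sigma\ge Ts)\to S(s)$ at the continuity points of a nonincreasing function $S$.

*Step 1: the density at bounded depth.* Let $r\in(0,s_0)$ be such a point, and suppose $t/T\to r$. We claim that

$$p(t,\cdot)\to S(r)\,\varpi\quad\text{locally uniformly}.\tag{4.5}$$

Fix $U$ and $N$, and apply Lemma 6 at time $t-N$. Up to an error $CU^{-1/2}+o(1)$, mass $S(r)$ lies in $\{u\le U\}$ and the rest is settled. During the next $N$ units of time, the dynamics converge to those at temperature $\beta_*$. Let $\delta\to0$, then $N\to\infty$, then $U\to\infty$. Lemma 5 shows that the law of $X_t$ converges vaguely on $\Omega$ to $S(r)\pi$. Now (F2) gives (4.5).

*Step 2: the density at large depth.* Let $s$ be a continuity point of $S$ and $g$. Introduce the variables $z,v$ by

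$$\xi(y)=\sqrt\delta\,z,\qquad u=a\delta T\,v .$$

Fix $v>0$ and $z$ with $|z|^2<g(s)$. Start the dual process for time $Ts$ at $x=(y,\theta,u)$. By (2.3) and (4.2), until it reaches depth $D$, its variable $z$ is asymptotically constant. When it has run back to time $Tr$, its rescaled depth is

$$v-\int_r^s(g-|z|^2)+o_{\mathbb P}(1).$$

For almost every $z$ there is $r_0\in[0,s)$ such that $g-|z|^2$ is negative before $r_0$ and positive after it. Put $\bar v=\int_{r_0}^s(g-|z|^2)$.

Suppose $v>\bar v$. If $r_0=0$, the dual process runs back to time zero at large depth, where $p=0$. If $r_0>0$, stop it at a fixed $r$ slightly below $r_0$. At that time $u\ge c\delta^{-n/2}$ and $\lambda\ge c\delta$, so the bound (3.5) tends to zero. In both cases (3.4) gives $p(Ts,x)\to0$.

Suppose $v<\bar v$, and define $r(v)\in(r_0,s)$ by $v=\int_{r(v)}^s(g-|z|^2)$. The dual process reaches depth $D$ when it has run back to time $Tr(v)+o_{\mathbb P}(T)$. Apply Lemma 4 with $\alpha^2=C\delta$, together with Lemma 1. With probability $1-o_U(1)-o(1)$, the process reaches depth $U$ within a further time $O(\delta^{-1})=o(T)$, at a point of $\mathcal D$. The weight in (3.4) differs from $1$ by $o_U(1)+o(1)$ in $L^2$. Hence (4.5) and Lemma 5 give

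$$p(Ts,x)\to\varpi_*\,S(r(v))$$

whenever $r(v)$ is a continuity point of $S$. This holds for almost every $v<\bar v$.

*Step 3: conservation of mass.* On $\{\lambda<0\}$ the variable $z$ is bounded. By (4.3) we may restrict $v$ to a bounded interval, and $p$ is bounded by (3.5). By (4.4),

$$\varpi_*\,dy\,du=(1+o(1))\,\frac{n+2}{2\omega_n}\,dz\,dv .$$

Apply bounded convergence and change variables from $v$ to $r(v)$. By Lemma 6, the probability in the statement converges to

$$\frac{n+2}{2\omega_n}\int_0^sS(r)\int_A\big(g(r)-|z|^2\big)_+\,dz\,dr .$$

For $A=\mathbb R^n$ this says that $1-S(s)=\int_0^sS\,g^{1+n/2}$. Thus $S=S_g$, which identifies the limit. Monotonicity in $s$ extends the conclusion to all $s<s_0$. □

*Proof of Theorem 1.* If $t_\delta>0$, then $\beta(t_\delta)=\beta_*$ and $\lambda(y,\beta_*)\ge c|y-y_*|^2$. By (3.5),

$$\mathbb P(u_{t_\delta}>U)\le C\int_U^\infty u^{-n/2}\,du .$$

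Hence the laws of $X_{t_\delta}$ are tight in $\Omega$. Apply the Markov property at $t_\delta$ and Proposition 2 with arbitrarily large $s_0$. The density $\nu_g$ has total mass one, because $\int_0^\infty g^{1+n/2}=\infty$. □

## 5 The optimal batch size schedule

Our goal is to be close, at a prescribed time, to a global minimizer of nearly optimal flatness. The target set is

$$\mathcal A_\delta=\{x:\operatorname{dist}(x,\Gamma_\delta)\le\delta\},\qquad\Gamma_\delta=\{y\in\Gamma:\beta_c(y)\ge\beta_*-\delta\}.$$

Define the increasing bijection $\mathcal V:[0,\infty)\to[0,1)$ by

$$\int_0^{\mathcal V(s)}\frac{dv}{v^{-2/n}-1}=\frac{ns}2 .\tag{5.1}$$

**Theorem 2.** *For every $X_0\in\Omega$ and $s>0$,*

$$\lim_{\delta\to0}\ \sup_{\beta(\cdot)}\ \sup_{t\le sT}\ \mathbb P(X_t\in\mathcal A_\delta)=\mathcal V(s),$$

*where the first supremum is over all schedules. The limit is attained at $t=sT$ by any schedule that follows*

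$$\beta(t)=\beta_*-\delta\,\mathcal V\big(s-t/T\big)^{-2/n}\tag{5.2}$$

*until this expression falls to $(\beta_1+\beta_*)/2$.*

**Remark 2.** *Since $\mathcal V(0)=0$ and $\mathcal V(\infty)=1$, a time of order $\delta^{-(n+2)/2}$ is necessary and sufficient for any fixed probability of success in $(0,1)$.*

Proposition 2 covers the period during which $\Delta=O(\delta)$. We must also show that nothing is gained by cooling further, at any speed.

**Lemma 7.** *Fix $s>0$ and a compact set of initial points. Uniformly over $t\le sT$ and over schedules with $\Delta(0)\ge G\delta$,*

$$\limsup_{\delta\to0}\mathbb P(X_t\in\mathcal A_\delta)\le o_G(1).$$

*Proof.* We shall find a deterministic time $t^\dagger$ with two properties:

(a) $\int_0^{t^\dagger}\Delta\le(C/G+o(1))\,\delta^{-n/2}$.

(b) If $t^\dagger<sT$, then $u>D$ on $[t^\dagger,sT]$ with probability $1-o_G(1)-o(1)$.

These imply the lemma. By (a) and (4.3), the depth at time $t\wedge t^\dagger$ is at most $CG^{-1}\delta^{-n/2}$ with probability $1-o(1)$. Since $p\le C$, the probability that $u\ge U_0$ and $|Y-y_*|\le C\sqrt\delta$ at that time is at most $C/G+o(1)$. By (b) and (4.2), $Y$ moves by at most $\delta$ afterwards, outside an event of probability $o_G(1)+o(1)$.

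Let $\Delta_j=2^jG\delta$ for $j\ge0$, and let $I_j$ be the time interval on which $\Delta_j\le\Delta<2\Delta_j$. Call $I_j$ *long* if $|I_j|\ge\sqrt G\,\Delta_j^{-1-n/2}$. Since $n\ge3$,

$$\sum_{j\ge0}2\Delta_j\cdot\sqrt G\,\Delta_j^{-1-n/2}\le CG^{-1}\delta^{-n/2}.\tag{5.3}$$

*Case 1: some $I_j$ with $\Delta_j\le\delta^\gamma$ is long.* Take the first such interval, let $t_j$ be its left end, and put $t^\dagger=t_j+\sqrt G\,\Delta_j^{-1-n/2}$. Property (a) follows from (5.3).

By Lemma 6, up to an arbitrarily small error, the process at time $t_j$ is settled or lies in a compact subset of $\Omega$. In the second case apply Proposition 2 along a subsequence, with $\Delta_j$ in place of $\delta$ and $1\le g\le2$. With probability $1-o_G(1)-o(1)$, the process is settled at that scale at time $t^\dagger$. Its depth then remains above $c\log^2\Delta_j$, which exceeds $D$. This proves (b).

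*Case 2: there is no such interval.* Let $t^\circ$ be the first time at which $\Delta\ge\delta^\gamma$, and put $t^\dagger=t^\circ+\delta^{-1}$. Again (5.3) gives (a). To prove (b), Lemma 6 allows us to restart at time $t^\circ$ from a compact set.

We first bound the time spent in a compact set $B\subset\Omega$. Proposition 2 and Helly's theorem give $\Delta^0>0$ with the following property. If $\Delta_j\le\Delta^0$ and the process is in $B$ at a time in $I_j$, then with probability at least $\frac12$ it makes no visit to $B$ within $I_j$ after a further time $C\Delta_j^{-1-n/2}$. The expected time in $B$ during $I_j$ is therefore at most $C\Delta_j^{-1-n/2}$.

Once $\Delta\ge\Delta^0$, (F1) and Lemma 2 give a fixed positive probability of leaving $B$ forever within unit time. Summing over $j$,

$$\mathbb E\int_{t^\circ}^\infty\mathbf 1_B(X_t)\,dt\le C\delta^{-\gamma(1+n/2)}.$$

Extend the function $W$ of (3.3) smoothly to $\Omega$, with $W=|x|^2$ near infinity if $\mathcal X=\mathbb R^d$. Then $LW\le-c(\rho\wedge1)^{2\gamma}+C\mathbf 1_B$ for some compact $B$. Since $\gamma\le1/(40n)$, Itô's formula gives

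$$\mathbb E\int_{t^\circ}^\infty\mathbf 1\{u_t\le D+2\}\,dt\le Ce^{2\gamma D}\delta^{-\gamma(1+n/2)}\le C\delta^{-1/10}.\tag{5.4}$$

Consider the successive excursions that begin at depth $D+1$ and end at depth $D$. Each spends an expected time at least $c$ in $\{u\le D+2\}$. By (5.4), their expected number is $O(\delta^{-1/10})$.

Let an excursion begin at time $t'$ with base point $y$, and put $\ell=\delta^{-1/2}$. We claim that its conditional probability of ending in $[t'+2\ell,sT]$ is $O(\delta^{1/6})$. By (4.2), we may stop it when $|Y-y|$ reaches $\delta$. During the excursion, $\tilde w_\kappa=e^{\kappa D}w_\kappa\le1$. There are two possibilities.

- Suppose $\mu(y,\beta(t'+\ell))\le\delta^{1/6}$. By (3.1), $\mu\le C\delta^{1/6}$ on $[t',t'+\ell]$. If $\kappa$ is a large multiple of $\delta^{1/6}$, then $L\tilde w_\kappa\ge c\kappa^2\tilde w_\kappa$ there. For the stopped duration $\tau$, Itô's formula gives $\mathbb E\,e^{-c\kappa^2(\tau\wedge\ell)}\ge1-C\kappa$. Since $\kappa^2\ell\to\infty$, we get $\mathbb P(\tau\ge\ell)\le C\kappa$.

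- Otherwise, $\mu\ge c\delta^{1/6}$ after time $t'+\ell$. If $\kappa$ is a small multiple of $\delta^{1/6}$, then $L\tilde w_\kappa\le-c\kappa^2\tilde w_\kappa$ from that time on. The probability of ending after $t'+2\ell$ is at most $Ce^{-c\kappa^2\ell}$.

This proves the claim. Since $\delta^{1/6-1/10}\to0$, with probability $1-o(1)$ every excursion that ends by time $sT$ lasts at most $2\ell$. These excursions and the gaps between excursions occupy a total time $O_{\mathbb P}(\delta^{-3/5})=o_{\mathbb P}(\delta^{-1})$. With probability $1-o(1)$, the time $t^\dagger$ therefore falls in an excursion that lasts beyond $sT$. This is (b). □

*Proof of Theorem 2.* We first solve the limiting control problem. Integrating (4.1) over $|z|\le1$ gives $S_g\,\Phi(g)$, where

$$\Phi(g)=\begin{cases}g^{1+n/2},&0\le g\le1,\\[2pt]\frac{n+2}2\,g-\frac n2,&g\ge1.\end{cases}$$

For $0<v<1$, the function $\Phi(g)-vg^{1+n/2}$ has its unique maximum at $g=v^{-2/n}$, with value $\frac n2(v^{-2/n}-1)$. Thus (5.1) is the solution of the Hamilton–Jacobi–Bellman equation

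$$\mathcal V'=\max_{g\ge0}\big(\Phi(g)-\mathcal V\,g^{1+n/2}\big),\qquad\mathcal V(0)=0.$$

Differentiating $S_g(r)\mathcal V(s-r)$ in $r$, we obtain for $s'\le s$

$$\int_0^{s'}S_g\,\Phi(g)\,dr\le\mathcal V(s)-S_g(s')\,\mathcal V(s-s').\tag{5.5}$$

Equality holds exactly when $g(r)=\mathcal V(s-r)^{-2/n}$ almost everywhere on $[0,s']$. This function is increasing, so it defines a schedule.

*Lower bound.* Use (5.2) and fix $s'<s$. If the process is settled at time $s'T$ and $|\xi(X_\infty)|<\sqrt\delta$, then $X_{sT}\in\mathcal A_\delta$. By Proposition 2, the probability of this event tends to the right side of (5.5). Let $s'\uparrow s$.

*Upper bound.* Take arbitrary schedules and times $t\le sT$, and fix $U$ and $G$. Let $t'$ be the minimum of $t$ and the first time at which $\Delta\ge G\delta$. If $t'=0$, Lemma 7 suffices. Otherwise Lemma 6 applies at $t'$. Outside an event of probability $CU^{-1/2}+o(1)$, with $C$ independent of $G$, the process is then settled or has depth at most $U$.

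Consider the settled part, which has vanishing probability unless the temperature reaches $\beta_*$ before $t'$. Success requires $u_{t'}>D$ and $|\xi(Y_{t'})|\le(1+o(1))\sqrt\delta$. This event depends only on the schedule up to $t'$. To estimate it, we may therefore continue the schedule with $\Delta\le(G+1)\delta$.

Restart at the time when $\beta$ first becomes at most $\beta_*$, as in the proof of Theorem 1, and pass to a subsequence by Helly's theorem. Lemma 6 and Proposition 2 bound the limiting probability of the event by $\int_0^{s'}S_g\Phi(g)$, for some $g$ and some $s'\le s$. By (5.5), this is at most $\mathcal V(s)$.

The part at depth at most $U$ contributes nothing if $t'=t$ and $\delta$ is small. If $t'<t$, it contributes $o_G(1)$ by tightness, the Markov property and Lemma 7. Let $G\to\infty$ and then $U\to\infty$. □

**Remarks.**

(i) The optimal schedule (5.2) stays near $\beta_*-\delta$ while the remaining time is large compared with $T$. Near the deadline, $\beta_*-\beta(t)$ grows like $(sT-t)^{-2/(n+2)}$. By the equality case of (5.5), every constant batch size is strictly worse in the limit. This proves, in the present setting, the advice of [8] to increase the batch size late in training.

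(ii) The logarithmic rule of [8] corresponds to $\beta(t)=A/\log(2+t)$, smoothly truncated to $[\beta_1,\beta_0]$. As $A\to\infty$, it falls under Theorem 1 with $g(s)=s$, so it does select $y_*$. For accuracy $\delta$ it needs time $\delta^{-2-n/2}$, up to a logarithm. This exceeds the optimum by nearly a factor $\delta^{-1}$.

(iii) Spherical noise behaves differently. Its Gibbs measures converge at low temperature to a measure with positive density on all of $\Gamma$ [9], so no minimizer is singled out. This is consistent with the experiment in [8], where added spherical noise failed to reproduce small-batch training.

# A On the invariant density at the critical temperature

We prove Lemma 5. Throughout, $\beta\equiv\beta_*$.

Since $n\ge3$, the bound (3.5) is integrable, and the laws of $X_t$ are tight in $\Omega$. An invariant probability $\pi$ therefore exists. By (F1) and Doob's theorem it is unique, and the law of $X_t$ converges to it in total variation. Dini's theorem makes the convergence uniform over compact sets of initial points.

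The density $\varpi$ is bounded by (3.5) and solves $(\hat L+b)\varpi=0$. It is smooth by [7] and positive by [3]. It remains to prove convergence in $\mathcal D$. The difficulty is that the noise in the $y$-directions degenerates as $u\to\infty$.

*Step 1: a gradient estimate.* Cut off the coefficients of $\hat L$ near the outer edge of the tubular neighborhood, so that the dual flow is defined for all times. Give the unit normal bundle a metric for which its projection to $\Gamma$ is a Riemannian submersion, and add $du^2$. Gradients and distances below refer to this metric. We write $\rho=\rho(x)$, and $K$ denotes nonnegative random variables whose moments are bounded uniformly in $x$.

Let $\mathcal Kf(x)=\hat{\mathbb E}_x[\mathcal E_1f(\hat X_1)]$, where $\mathcal E_1=\exp\int_0^1b$. We claim that

$$|\nabla\mathcal Kf|(x)\le C\|f\|_\infty+\hat{\mathbb E}_x\big[(1+K\rho)\,|\nabla f|(\hat X_1)\big].\tag{A.1}$$

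Let $J$ be the derivative of $\hat X_1$ in $x$, and $\mathsf D$ its Malliavin derivative. Let $\Pi$ be the orthogonal projection onto the $(\theta,u)$-directions at $\hat X_1$, and put $\mathsf M=\Pi\mathsf D\mathsf D^*\Pi$ on that space.

Let $\mathsf M^0$ be the corresponding matrix for the *frozen* dual process on $\mathbb S_y\times\mathbb R$, obtained by setting $\rho=0$ in the coefficients. By (A2), this process satisfies a uniform Hörmander condition, so $(\mathsf M^0)^{-1}$ has uniformly bounded moments [13]. Since the coefficients are regular, $\lambda_{\min}(\mathsf M)\ge\lambda_{\min}(\mathsf M^0)-K\rho$. As $\mathsf M\ge0$, it follows that

$$\|(\mathsf M+\rho)^{-1}\|\le(1+K)\,\|(\mathsf M^0)^{-1}\|.$$

For a unit vector $e$, set $\mathsf h=\mathsf D^*\Pi(\mathsf M+\rho)^{-1}\Pi Je$. Its Malliavin–Sobolev norms are bounded uniformly in $x$. The remainder $Je-\mathsf D\mathsf h$ has $\Pi$-component $\rho(\mathsf M+\rho)^{-1}\Pi Je$, of length at most $K\rho$. Its orthogonal component has length at most $1+K\rho$, because $Y_1-y$ and its derivatives are bounded by $K\rho$.

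Integration by parts bounds $\hat{\mathbb E}[\mathcal E_1\,df(\mathsf D\mathsf h)]$ by $C\|f\|_\infty$. The same bound holds for the term containing $\nabla\mathcal E_1$. Since $\mathcal E_1\le1+K\rho$, (A.1) follows.

*Step 2: continuity on the scale $u^{-10}$.* Extend $1+W$ from large depths to a smooth function $\bar W$ with values in $[\frac12,2]$. By (3.3), $\hat{\mathbb E}_x\bar W(\hat X_1)\le\bar W(x)-c\rho^{2\gamma}$ at large depth. Consequently, for $u\ge U$ with $U$ large,

$$\hat{\mathbb E}_x\big[(1+K\rho)\,\bar W(\hat X_1)\big]\le\bar W(x).\tag{A.2}$$

We may choose $K$ here so that $1+K\rho$ dominates $\mathcal E_1$, $\mathcal E_1^2$ and the factor in (A.1).

Let $\chi(u)\in[0,1]$ be smooth, equal to $1$ for $u\le U$ and to $0$ for $u\ge U+1$. Put $\mathcal T=(1-\chi)\mathcal K$ and $\varphi=\varpi-\mathcal T\varpi$. For the cut-off operator, $(\hat L+b)\varpi$ is smooth and vanishes at large depth. Dynkin's formula therefore shows that $\varphi$ and $\nabla\varphi$ are bounded. For every $N$,

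$$\varpi=\sum_{j<N}\mathcal T^j\varphi+\mathcal T^N\varpi .$$

By (A.1), (A.2) and induction, $|\mathcal T^j\varphi|\le C\bar W$ and $|\nabla\mathcal T^j\varphi|\le C_U(j+1)\bar W$. The sum is thus $C_UN^2$-Lipschitz.

By (A.2) and the Cauchy–Schwarz inequality,

$$|\mathcal T^N\varpi(x)|^2\le C\,\hat{\mathbb P}_x(u_j>U\text{ for all integers }0\le j<N)\le C\big((N^{-1/2}+|y-y_*|^2)\,u+e^{-\gamma U/2}\big).$$

The last step uses Lemma 4 at level $U/2$, and the fact that passing from depth $U/2$ to depth $U$ within unit time has probability $O(e^{-U})$.

Take $N=\lceil u^4\rceil$. Let $u\to\infty$ and then $U\to\infty$. We conclude that

$$\varpi(x)-\varpi(x')\to0\quad\text{when }x\in\mathcal D,\ \ u(x)\to\infty,\ \ \operatorname{dist}(x,x')=O(u^{-10}).\tag{A.3}$$

*Step 3: independence of the angle.* Put $\phi(\theta,u)=\varpi(y_*,\theta,u)$, and let $P^0_t$ be the frozen dual semigroup at $y_*$. On bounded time intervals, the dual process stays within $K\rho$ of the frozen one. By (A.3), $\phi-P^0_t\phi\to0$ as $u\to\infty$, for each $t$.

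The semigroup $P_t^0$ is strong Feller and commutes with translations in $u$. Hence every sequence of translates of $\phi$, with shifts tending to infinity, has a subsequence converging locally uniformly to a bounded $P^0_t$-invariant function.

Such a function is constant. Indeed, $\lambda(y_*,\beta_*)=0$, so $\Psi$ is a martingale for the frozen process. Its quadratic variation grows linearly, because $\bar Q>0$. The process therefore returns to a compact set at arbitrarily late times, and by irreducibility to every open set. A bounded invariant function converges along the process, and so takes only one value.

Together with (A.3), this shows that the oscillation of $\varpi$ on $\mathcal D\cap\{u=U\}$ is $o_U(1)$.

*Step 4: convergence.* Let $\varpi_U$ be any value of $\varpi$ on $\mathcal D\cap\{u=U\}$. For $x\in\mathcal D$ at depth $u>U$, apply the Feynman–Kac formula at time $\tau_U\wedge u^4$. By Lemmas 1 and 4, as $u\to\infty$ the stopped process lies in $\mathcal D\cap\{u=U\}$ with probability $1-o_U(1)-o(1)$. Its weight is $1+o_U(1)$ in $L^2$. Hence

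$$\limsup_{u\to\infty,\ x\in\mathcal D}|\varpi(x)-\varpi_U|=o_U(1),$$

and $\varpi$ has a finite limit $\varpi_*$. For one fixed large $U$, the same formula gives $\varpi_*\ge\frac12\min_{\{u=U\}}\varpi>0$. □
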